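\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{The complexity of linkage functions\\ for quasi-concave polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levit and Kempner proved that every quasi-concave function on an antimatroid
is the minimum of a monotone linkage function. Given such a linkage, the
function can be maximized greedily. We ask how far this duality can be made
effective when the function is an explicit polynomial. On the Boolean lattice,
the least linkage function of a quasi-concave quadratic polynomial can be
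evaluated in polynomial time. For cubic polynomials, some representing linkage
can be evaluated in polynomial time if and only if the promise problem Unique
SAT can be solved in polynomial time, which would imply $\mathrm{NP}=\mathrm{RP}$.
The two degrees are also separated unconditionally: with auxiliary elements,
quasi-concave cubic polynomials express every quasi-concave function on the
Boolean lattice, while quadratic ones cannot express the product of three
variables. On antimatroids given by a feasibility circuit, linear functions
are already as hard as Unique SAT.

\medskip
\textbf{keywords:} \textit{antimatroid, quasi-concave set function, monotone
linkage function, pseudo-Boolean polynomial, unique satisfiability.}
\end{abstract}

\section{Introduction}

Throughout, $E$ is a ground set of $n$ elements, and braces around singletons
are usually omitted. Logarithms are binary.

\begin{definition}
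\cite{KLS} An antimatroid is a pair $(E,\mathcal{F})$, where $\mathcal{F}$ is a
non-empty union-closed family of subsets of $E$, the feasible sets, and every
non-empty feasible set remains feasible after a suitable element is deleted.
\end{definition}

The simplest example is the Boolean lattice $2^{E}$. For feasible $X$ and $Y$,
put $\Gamma(X)=\{x\notin X:X\cup x\in\mathcal{F}\}$, and let $X\wedge Y$ be the
largest feasible subset of $X\cap Y$.

\begin{definition}
A real function $F$ is quasi-concave on a $\wedge$-closed family
$\mathcal{L}\subseteq\mathcal{F}$ if
$F(X\wedge Y)\geq\min\{F(X),F(Y)\}$ for all $X,Y\in\mathcal{L}$.
\end{definition}

A \textit{monotone linkage function} \cite{Mullat}, or \textit{linkage} for
short, is a map $\pi:E\times2^{E}\rightarrow\mathbf{R}$ that is non-increasing
in its second argument. It \textit{represents} $F$ if
\[
F(X)=\min_{x\in\Gamma(X)}\pi(x,X)
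\]
for every feasible $X$ with $\Gamma(X)\neq\emptyset$. The following duality is
due to Levit and Kempner. Its Boolean case goes back to \cite{KMM,Mal}.

\begin{theorem}
\label{duality}\cite{LK} A function $F$ on an antimatroid is quasi-concave if
and only if some linkage represents it. The representing linkages form a
semilattice under pointwise minimum. On the pairs with $x\in\Gamma(X)$, the
least of them is
\begin{equation}
\pi_{F}(x,X)=\max\{F(A):A\in\mathcal{F},\ X\subseteq A\subseteq E-x\}.
\label{piF}
\end{equation}
\end{theorem}

A linkage is useful because of the Chain Algorithm of Kempner and Levit. We
need it with an arbitrary starting set, so we recall the argument.

\begin{proposition}
\label{chain}\cite{KL03} Let $\pi$ represent $F$, and let $X_{0}$ be feasible.
While $\Gamma(X_{j})\neq\emptyset$, put $X_{j+1}=X_{j}\cup x_{j}$, where
$x_{j}$ minimizes $\pi(x,X_{j})$ over $\Gamma(X_{j})$. Then one of the sets
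$X_{j}$ maximizes $F$ over the feasible supersets of $X_{0}$.
\end{proposition}

Indeed, the chain ends at the largest feasible set. For any other feasible
$A\supseteq X_{0}$, take the last $j$ with $X_{j}\subseteq A$. Then
$x_{j}\in\Gamma(A)$, and $F(A)\leq\pi(x_{j},A)\leq\pi(x_{j},X_{j})=F(X_{j})$.

Thus $O(n^{2})$ values of any representing linkage suffice to maximize $F$.
However, (\ref{piF}) is itself a maximum over exponentially many sets. The
question of this paper is whether the semilattice has a member that is easy
to evaluate whenever $F$ is simple.

Later work carried the duality to other set families \cite{KM,KL10}, and
developed algorithms that take a linkage as part of the input \cite{VKR,Epp}.
It is known that maximization without a linkage needs exponential time in
general (see \cite{KL10}). For instance, the indicator function of one hidden
set is quasi-concave, and hard to maximize from its values alone. This example
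has degree $n$. We know of no earlier lower bound for quasi-concave polynomials
of bounded degree, whose coefficients are all in view.

For $Y\subseteq E$, let $y_{e}$ be $1$ if $e\in Y$ and $0$ otherwise. Every
function on $2^{E}$ is a unique multilinear polynomial in these variables. The
words \textit{quadratic} and \textit{cubic} mean degree at most two and at most
three. In algorithmic statements the coefficients are integers written in
binary.

\begin{definition}
A linkage algorithm for a class of quasi-concave functions is a deterministic
algorithm that receives a description of $F$, a feasible set $X$ and an element
$x\in\Gamma(X)$, and returns a rational number. For each fixed description of a
function in the class, these numbers must be the values of some linkage that
represents it.
\end{definition}

The algorithm is free to choose any member of the semilattice, and it need not
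verify that $F$ is quasi-concave.

\textit{Unique SAT} is the problem of deciding satisfiability of a Boolean
circuit that is promised to have at most one satisfying assignment. Introducing
a variable for every gate preserves the number of solutions, so the circuit may
be taken to be a 3-CNF.

\begin{theorem}
\cite{VV} If Unique SAT can be solved in polynomial time, then
$\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

We show that on the Boolean lattice the duality is effective in degree two,
and that in degree three it is as hard as for arbitrary circuits. The obstacle
in such a reduction is that \emph{every} upper level set of the polynomial must
be closed under intersection, including the levels far below the optimum.

Two ingredients of the construction come from earlier work. Lowering the degree
by auxiliary variables and penalties is Rosenberg's idea \cite{Ros}, although
we need different penalties to preserve quasi-concavity. The codes we use are
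the expander codes of Sipser and Spielman \cite{SS}. Our question about
auxiliary elements is modelled on the work of \v{Z}ivn\'{y}, Cohen and Jeavons
\cite{ZCJ}, who showed that quadratic submodular polynomials do not express all
submodular functions.

\section{Main results}

The following theorem locates the degree at which Theorem \ref{duality} ceases
to be effective, provided that $\mathrm{NP}\neq\mathrm{RP}$.

\begin{theorem}
\label{main}On the Boolean lattice, $\pi_{F}$ can be evaluated in polynomial
time for quasi-concave quadratic polynomials $F$. On the same lattice, the
following statements are equivalent:

$(i)$ quasi-concave cubic polynomials have a polynomial-time linkage algorithm;

$(ii)$ the maximum of a quasi-concave cubic polynomial can be computed in
polynomial time;

$(iii)$ Unique SAT can be solved in polynomial time;

$(iv)$ $\pi_{F}$ can be evaluated in polynomial time for all integer-valued
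quasi-concave functions $F$ given by Boolean circuits with binary output.
\end{theorem}

The proof is completed after Theorem \ref{construction}. We start with the
quadratic case.

The maximizers of a quasi-concave function $F$ on $2^{E}$ are closed under
intersection, so there is a \textit{least maximizer} $A$. For $Z\subseteq A$
and $e\in A$ put
\[
G(Z)=F(A)-F(A-Z),\qquad g_{e}=G(\{e\}).
\]
The set $A-Z$ is the intersection of the sets $A-e$ with $e\in Z$. Hence
\begin{equation}
0<G(Z)\leq\max_{e\in Z}g_{e}\qquad(\emptyset\neq Z\subseteq A).
\label{gaps}
\end{equation}
If $F$ is quadratic and $b_{ef}$ is the coefficient of $y_{e}y_{f}$, then
\begin{equation}
G(Z)=\sum_{e\in Z}g_{e}-\sum_{\{e,f\}\subseteq Z}b_{ef}.
\label{expand}
\end{equation}
Taking $Z=\{e,f\}$ in the last two formulas gives
\begin{equation}
b_{ef}\geq\min\{g_{e},g_{f}\}>0\qquad(e,f\in A,\ e\neq f).
\label{positive}
\end{equation}

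\begin{theorem}
\label{quadratic}A quasi-concave quadratic polynomial $F$ on $2^{E}$ can be
maximized in polynomial time, by comparing $O(n^{3})$ of its values.
\end{theorem}

\begin{proof}
List the least maximizer as $A=\{a_{1},\dots,a_{k}\}$ with
$g_{a_{1}}\geq\dots\geq g_{a_{k}}$, and put $A_{j}=\{a_{1},\dots,a_{j}\}$. We
claim that $A_{j}$ is the unique maximizer of $F$ among the $j$-element sets
containing $a_{j}$.

First let $a_{j}\in T\subsetneq A_{j}$. Since $F$ is quadratic,
(\ref{positive}) gives
\begin{align*}
F(A_{j})-F(A_{j-1})&=F(T)-F(T-a_{j})+\sum_{e\in A_{j}-T}b_{ea_{j}}\\
&\geq F(T)-F(T-a_{j})+g_{a_{j}}.
\end{align*}
By (\ref{gaps}), $F(A_{j-1})+g_{a_{j}}\geq F(A)>F(T-a_{j})$. Therefore
$F(A_{j})>F(T)$.

Now let $|Y|=j$, $a_{j}\in Y$ and $F(Y)\geq F(A_{j})$. Quasi-concavity gives
$F(Y\cap A_{j})\geq F(A_{j})$. By the previous paragraph $Y\cap A_{j}=A_{j}$,
so $Y=A_{j}$. This proves the claim.

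Define a table of sets as follows. Put $K(x,1)=\{x\}$. For $2\leq j\leq n$, let
$K(x,j)$ be a set of largest value among the sets $K(e,j-1)\cup x$ for which
$K(e,j-1)$ is defined and avoids $x$. If there is no such set, $K(x,j)$ is
undefined. By the claim and induction, $K(a_{j},j)=A_{j}$ for $j\leq k$. So $A$
is either empty or an entry of the table. There are at most $n^{2}$ entries,
each chosen from at most $n$ candidates.
\end{proof}

Evaluating a linkage is much easier here than expanding it as a polynomial.
For example, let $n\geq6$, $E=U\cup\{p,r\}$, $|U|=n-2$ and
$j=\lfloor|U|/2\rfloor$, and put
\[
F(Y)=(y_{p}-y_{r})(2j-1-2|Y\cap U|)-2n|Y\cap U|.
\]
The first term has absolute value at most $n$, so passing to a subset with
fewer elements of $U$ never decreases $F$. Also, for $S\subseteq U$, the value
$F(S)$ is the mean of $F(S\cup p)$ and $F(S\cup r)$. Thus $F$ is quasi-concave.

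Let $\pi$ represent $F$, and let $S\subseteq U$. If $|S|<j$, then every
$x\notin S\cup p$ has $\pi(x,S)\geq\pi(x,S\cup p)\geq F(S\cup p)>F(S)$, and so
$\pi(p,S)=F(S)$. If $|S|=j$, then $\pi(p,S)\geq F(S\cup r)>F(S)$. By M\"{o}bius
inversion, every $j$-subset of $U$ is a monomial of $\pi(p,\cdot)-F$. None of
these is a monomial of $F$. Hence, for \emph{every} linkage representing this
quadratic function, $\pi(p,\cdot)$ has at least $\binom{n-2}{j}$ monomials.

\smallskip
We turn to degree three. Let $\mathcal{L}'\subseteq\mathcal{L}$ be
$\wedge$-closed families in an antimatroid. A \textit{penalty} for this pair is
a function that vanishes on $\mathcal{L}'$, and is non-decreasing and at least
$1$ on $\mathcal{L}-\mathcal{L}'$. Its values outside $\mathcal{L}$ are
unrestricted.

\begin{lemma}
\label{penalty}Let $Q$ be quasi-concave on $\mathcal{L}'$, let $|Q|\leq B$ on
$\mathcal{L}$, and let $\rho$ be a penalty for the pair. Then
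\[
P(Y)=Q(Y)-(2B+1)(1+|Y|)\rho(Y)
\]
is quasi-concave on $\mathcal{L}$, equals $Q$ on $\mathcal{L}'$, and is less
than $-B$ on $\mathcal{L}-\mathcal{L}'$.
\end{lemma}

\begin{proof}
The last two assertions are immediate. Let $X,Y\in\mathcal{L}$ and
$Z=X\wedge Y$. If $X,Y\in\mathcal{L}'$, the required inequality is the one for
$Q$. So assume $X\notin\mathcal{L}'$ and $Z\neq X$. If $Z\in\mathcal{L}'$, then
$P(Z)\geq-B>P(X)$. Otherwise $1\leq\rho(Z)\leq\rho(X)$ and $|Z|<|X|$, whence
\[
(1+|X|)\rho(X)-(1+|Z|)\rho(Z)\geq1.
\]
Thus $P(Z)-P(X)\geq-2B+(2B+1)>0$.
\end{proof}

Suppose that
$\mathcal{F}=\mathcal{L}_{0}\supseteq\mathcal{L}_{1}\supseteq\dots\supseteq\mathcal{L}_{t}$
are $\wedge$-closed, that each consecutive pair has a quadratic penalty, and
that a cubic polynomial $Q$ is quasi-concave on $\mathcal{L}_{t}$. Apply the
lemma $t$ times, starting with the innermost pair and never decreasing the
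bound. We call this \textit{extending $Q$ along the chain}. The result is a
cubic polynomial that is quasi-concave on $\mathcal{F}$ and equals $Q$ on
$\mathcal{L}_{t}$. Elsewhere it is less than $-B$, where $B$ is the first bound
used.

The first application separates degrees two and three without any complexity
assumption. A function $P$ on $2^{E\cup H}$, where $H\cap E=\emptyset$,
\textit{expresses} a function $F$ on $2^{E}$ if
\[
F(X)=\max_{Z\subseteq H}P(X\cup Z)\qquad(X\subseteq E).
\]

\begin{theorem}
\label{express}Every quasi-concave function $F$ on $2^{E}$ is expressed by a
quasi-concave cubic polynomial, with $|H|$ at most the sum of the degrees of
the monomials of $F$. The quasi-concave function $y_{1}y_{2}y_{3}$ on
$2^{\{1,2,3\}}$ is not expressed by a quasi-concave quadratic polynomial for any
finite $H$.
\end{theorem}

\begin{proof}
Order $E$, and regard monomials as subsets of $E$. For every initial segment
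$S$ of a monomial of $F$ with $|S|\geq2$, put a new element $e_{S}$ into $H$.
Write $e_{\{v\}}=v$.

Treat the segments $S$ one after another. Let $v$ be the last element of $S$,
and put $a=e_{S-v}$ and $c=e_{S}$. Impose successively the conditions
\[
c\in Y\Rightarrow a\in Y,\qquad c\in Y\Rightarrow v\in Y,\qquad
a,v\in Y\Rightarrow c\in Y.
\]
Such implications are preserved by intersection. Their penalties are
\begin{equation}
y_{c}(1-y_{a}),\qquad y_{c}(1-y_{v}),\qquad y_{a}y_{v}-y_{c}.
\label{three}
\end{equation}
The third polynomial can be negative. On the sets satisfying the first two
conditions, however, it is the indicator of a violation of the third.

The last family of this chain consists of the sets
$\widehat{X}=X\cup\{e_{S}:S\subseteq X\}$, and
$\widehat{X}\cap\widehat{Y}=\widehat{X\cap Y}$. Replacing each non-constant
monomial $S$ of $F$ by the variable of $e_{S}$ gives a polynomial $Q$ of degree
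at most one with $Q(\widehat{X})=F(X)$. Its extension along the chain expresses
$F$.

For the second assertion, suppose that a quasi-concave quadratic $P$ expresses
$y_{1}y_{2}y_{3}$. Use the notation $A$, $G$, $b_{ef}$ for $P$. Then $P(A)=1$
and $\{1,2,3\}\subseteq A$. Moreover, $G(Z)\geq1$ whenever $Z$ meets
$\{1,2,3\}$. By (\ref{positive}), $b_{12},b_{13},b_{23}\geq1$.

For $i=1,2,3$, choose $Y_{i}$ with $\{1,2,3\}-Y_{i}=\{i\}$ and $P(Y_{i})=0$,
and put $Z_{i}=A-Y_{i}$. Since $P(A\cap Y_{i})\geq0$, we have $G(Z_{i})=1$.
For $i\neq j$, formulas (\ref{expand}) and (\ref{positive}) give
\[
G(Z_{i}\cap Z_{j})=G(Z_{i})+G(Z_{j})-G(Z_{i}\cup Z_{j})
-\sum_{e\in Z_{i}-Z_{j}}\ \sum_{f\in Z_{j}-Z_{i}}b_{ef}\leq1-b_{ij}\leq0.
\]
By (\ref{gaps}), the sets $Z_{i}$ are pairwise disjoint. But then
\[
G(Z_{1}\cup Z_{2}\cup Z_{3})\leq3-b_{12}-b_{13}-b_{23}\leq0,
\]
which contradicts (\ref{gaps}).
\end{proof}

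Theorem \ref{express} does not yet give hardness, because it starts from the
monomials of $F$. We still need a short polynomial that decreases as a partial
solution grows and then jumps up when the solution is complete. A parabola will
do this, provided that every incomplete solution is far from complete. The next
lemma, a consequence of standard expander constructions, supplies that gap.

\begin{lemma}
\label{code}There is a constant $c$ with the following property. For every
sufficiently large power of four $m$, one can construct in time $m^{O(1)}$ at
most $m/2$ sets, called checks, and $m$ sets $T_{1},\dots,T_{m}$, called tests.
All of them are non-empty subsets of $\{1,\dots,m\}$ of size at most $c$. Every
non-empty $Z\subseteq\{1,\dots,m\}$ meets some check in exactly one element, or
meets at least $2m/3$ of the tests.
\end{lemma}

\begin{proof}
By \cite{CRVW} (see also \cite[Section 10]{HLW}), there are constants $D$ and
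$\delta>0$ for which the following bipartite graph can be constructed in
polynomial time. It has $m$ left vertices of degree $D$ and $m/4$ right
vertices, and each set $Z$ of at most $\delta m$ left vertices has at least
$3D|Z|/4$ neighbours.

If such a set $Z$ is non-empty, some right vertex has exactly one neighbour in
$Z$, since only $D|Z|$ edges leave $Z$. Cut the neighbourhood of each right
vertex into as few pieces of size at most $4D$ as possible, and take the pieces
as checks. There are at most $m/4+Dm/(4D)=m/2$ of them. Every non-empty $Z$
with $|Z|\leq\delta m$ meets one of them in exactly one element.

A fixed power of the Margulis--Gabber--Galil graph \cite[Section 8]{HLW} is an
explicit regular multigraph of constant degree on $m$ vertices whose
non-trivial normalized eigenvalues have absolute value at most
$\lambda=\sqrt{\delta/3}$. Take the neighbourhoods of its vertices as tests.
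By the expander mixing lemma \cite[Section 2]{HLW}, sets $Z$ and $W$ with no
edge between them satisfy $|Z||W|\leq\lambda^{2}m^{2}$. So a set $Z$ with
$|Z|>\delta m$ misses at most $m/3$ tests.
\end{proof}

Let $\Sigma$ be an alphabet whose size $q\geq2$ is a power of two. A
\textit{letter} is a pair $(i,a)$ of a position $i$ and a symbol $a\in\Sigma$.
A \textit{word} is a set of letters with distinct positions, and these
positions form its \textit{support}. A word is \textit{complete} if its support
contains all positions.

A \textit{constraint system} consists of $M\geq2$ positions, a list of
\textit{forbidden} words of one or two letters, and a set $I$ of input
positions. A \textit{solution} is a complete word that contains no forbidden
word. An \textit{input} is a word with support $I$. The system is
\textit{unambiguous} if each input lies in at most one solution. For
$I=\emptyset$ this says that there is at most one solution.

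\begin{theorem}
\label{construction}From an unambiguous constraint system one can construct, in
time polynomial in $M$ and $q$, a set $E$ containing all letters, a
quasi-concave cubic polynomial $P$ on $2^{E}$ with integer coefficients, and an
integer $\tau$, such that for every input $v$
\[
\max_{v\subseteq Y\subseteq E}P(Y)\ \
\begin{cases}
=\tau & \text{if some solution contains }v,\\
<\tau & \text{otherwise.}
\end{cases}
\]
Moreover, $|E|\leq Mq^{O(1)}$ and $|P|\leq M^{O(M)}q^{O(1)}$.
\end{theorem}

\begin{proof}
\textit{Encoding the solutions.} Apply Lemma \ref{code} with
$2M\leq m=O(M)$. Regard $\Sigma$ as a vector space over the two-element field.
A \textit{codeword} is a complete word on $m$ positions whose symbols sum to
zero on each check. There are at most $m/2$ checks, so Gaussian elimination
finds at least $m/2\geq M$ free positions such that every assignment to them
extends to exactly one codeword.

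Identify the original positions with $M$ of the free positions. At the other
free positions, forbid all letters with a non-zero symbol. From now on words
have positions in $\{1,\dots,m\}$. Call a word \textit{admissible} if it
contains no forbidden word. Restriction to the original positions is a
bijection from the admissible codewords to the solutions.

Write $\sigma(\alpha)$ for the sum of the symbols of a word $\alpha$. An
admissible word $w$ is \textit{closed} if, for each check $C$ and each
$i\in C$,
\begin{equation}
\alpha\subseteq w\text{ and }\alpha\text{ has support }C-i
\quad\Longrightarrow\quad(i,\sigma(\alpha))\in w.
\label{closed}
\end{equation}
The intersection of two closed words is closed. The complete closed words are
exactly the admissible codewords.

\smallskip
\textit{A quasi-concave function of closed words.} Let $s(w)$ be the number of
tests, and $u(w)$ the number of input positions, contained in the support of
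$w$. Put
\begin{equation}
Q(w)=(3s(w)-m)^{2}-4m^{2}u(w),\qquad\tau=4m^{2}(1-|I|).
\label{Q}
\end{equation}
A complete word has $s=m$ and $Q=\tau$. If $w$ is closed and incomplete, then by
(\ref{closed}) its set of missing positions meets no check in exactly one
element. Lemma \ref{code} gives $s(w)\leq m/3$. In particular, an incomplete
closed word that contains an input has $Q\leq\tau-3m^{2}$.

Let $w\neq w'$ be closed words, and put $z=w\cap w'$. If one of them, say $w$,
is incomplete, then $0\leq s(z)\leq s(w)\leq m/3$ and $u(z)\leq u(w)$. Hence
$Q(z)\geq Q(w)$. If both are complete, they differ at an input position,
because the system is unambiguous. Then $u(z)\leq|I|-1$, and
\[
Q(z)\geq-4m^{2}(|I|-1)=\tau=Q(w).
\]
Thus $Q$ is quasi-concave on the closed words.

\smallskip
\textit{Passing to the Boolean lattice.} Let $\mathcal{J}$ consist of all
singletons and all non-empty initial segments of the tests and of the sets
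$C-i$, where $C$ is a check and $i\in C$. Then $|\mathcal{J}|=O(m)$. Let $E$ be
the set of words with support in $\mathcal{J}$, a one-letter word being
identified with its letter. So $|E|\leq|\mathcal{J}|q^{c}$. For a word $w$ put
\[
\widehat{w}=\{\alpha\in E:\alpha\subseteq w\}.
\]
This map is injective and preserves intersections. We build a chain from
$2^{E}$ down to $\{\widehat{w}:w\text{ closed}\}$ in three stages.

First, let $\mathcal{L}_{1}$ consist of the sets $Y$ that contain no two
elements with the same support, and do not contain all the letters of any
forbidden word. This family is closed under taking subsets. The number of
offending pairs and forbidden words is a non-decreasing quadratic polynomial,
and serves as the penalty.

Second, take each $J\in\mathcal{J}$ with $|J|\geq2$ in turn. For a word $\alpha$
with support $J$, let $\alpha''$ be its last letter and $\alpha'$ the rest.
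Both belong to $E$. Impose successively three conditions, each for all $\alpha$
with support $J$ at once:
\[
\alpha\in Y\Rightarrow\alpha'\in Y,\qquad
\alpha\in Y\Rightarrow\alpha''\in Y,\qquad
\alpha',\alpha''\in Y\Rightarrow\alpha\in Y.
\]
As in (\ref{three}), the penalties are
\[
\sum_{\alpha}y_{\alpha}(1-y_{\alpha'}),\qquad
\sum_{\alpha}y_{\alpha}(1-y_{\alpha''}),\qquad
\sum_{\alpha}(y_{\alpha'}y_{\alpha''}-y_{\alpha}).
\]
A member of $\mathcal{L}_{1}$ has at most one element of each support. So, on
the family reached so far, each sum is $0$ if its condition holds and $1$
otherwise. After this stage, induction on $|\alpha|$ shows that $\alpha\in Y$
if and only if all letters of $\alpha$ lie in $Y$. The family reached is
therefore $\{\widehat{w}:w\text{ admissible}\}$.

Third, impose (\ref{closed}) for each pair $(C,i)$ in turn. The penalty is
\[
\sum_{\alpha}y_{\alpha}(1-y_{(i,\sigma(\alpha))}),
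\]
where $\alpha$ runs over the words with support $C-i$, and $y_{\emptyset}=1$.
Again this is the indicator of a violation on the family reached so far.

All families in the chain are closed under intersection, and all penalties are
quadratic. On the sets $\widehat{w}$, the quantities $s$ and $u$ are the linear
polynomials
\[
s=\sum_{j=1}^{m}\ \sum_{\alpha\text{ with support }T_{j}}y_{\alpha},\qquad
u=\sum_{i\in I}\sum_{a\in\Sigma}y_{(i,a)}.
\]
So (\ref{Q}) defines a quadratic polynomial $Q$ on $2^{E}$, with
$|Q|\leq4m^{3}$ on $\mathcal{L}_{1}$. Let $P$ be its extension along the chain,
starting with $B=4m^{3}$. Then $P$ is cubic and quasi-concave on $2^{E}$. For
closed $w$ we have $P(\widehat{w})=Q(w)$, and on all other sets
$P<-4m^{3}\leq\tau$. Since $v\subseteq\widehat{w}$ if and only if
$v\subseteq w$, the assertion about the maximum follows.

\smallskip
\textit{The size of the numbers.} On $\mathcal{L}_{1}$ we have
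$|Y|\leq|\mathcal{J}|$, and all penalties of the second and third stages have
absolute value at most $1$. So each of the $O(m)$ corresponding applications of
Lemma \ref{penalty} turns a bound $B$ valid on $\mathcal{L}_{1}$ into the bound
$B+(2B+1)(1+|\mathcal{J}|)$. All these bounds are $m^{O(m)}$. In the last
application, to the pair $\mathcal{L}_{1}\subseteq2^{E}$, use the previous
bound plus the sum of the absolute values of the current coefficients. This
gives $|P|\leq m^{O(m)}|E|^{O(1)}$, and the whole construction takes polynomial
time.
\end{proof}

A 3-CNF becomes a constraint system with $q=8$ as follows. Take a position for
each variable and a position for each clause. Symbols at a variable name its
truth values, and symbols at a clause name the satisfying assignments of that
clause. Forbid the unused symbols, and each pair of letters at which a clause
disagrees with one of its variables. Solutions correspond bijectively to
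satisfying assignments. The resulting ground set is linear in the number of
variables and clauses.

\smallskip
\begin{proof}[Proof of Theorem \ref{main}]
The restriction of a quasi-concave quadratic polynomial to the interval
$[X,E-x]$ is again quasi-concave and quadratic. So Theorem \ref{quadratic}
evaluates (\ref{piF}).

The implication $(i)\Rightarrow(ii)$ is Proposition \ref{chain}. For
$(ii)\Rightarrow(iii)$, apply Theorem \ref{construction} with $I=\emptyset$ to
the system of the given 3-CNF, and compare $\max P$ with $\tau$. The
implication $(iv)\Rightarrow(i)$ holds because a polynomial is easily converted
into a circuit.

For $(iii)\Rightarrow(iv)$, fix $x$, $X$ and an integer $\theta$. The family
\[
\mathcal{A}=\{A:X\subseteq A\subseteq E-x,\ F(A)\geq\theta\}
\]
is closed under intersection. If it is non-empty, it therefore has exactly one
member of least cardinality. For $j=0,\dots,n$, form the circuit that accepts
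the $j$-element members of $\mathcal{A}$, and run the Unique SAT algorithm on
it, stopping at its polynomial time bound. If $\mathcal{A}$ is empty, all runs
reject. Otherwise some circuit has exactly one satisfying assignment, and that
run accepts. This decides whether $\pi_{F}(x,X)\geq\theta$, and binary search
finds the value.
\end{proof}

Theorem \ref{main} leaves room for each cubic polynomial to have a simple
linkage that is merely hard to find. The input positions allow us to address
this possibility too. Recall that $\mathrm{UP}$ consists of the languages
having a polynomial-time verifier with at most one witness for each input.

\begin{corollary}
Suppose that some language $L\in\mathrm{UP}$ has no polynomial-size circuits.
Then there are quasi-concave cubic polynomials $P_{1},P_{2},\dots$ on Boolean
lattices, with $P_{k}$ constructible in time $k^{O(1)}$, such that no sequence
of linkages representing them is computed by polynomial-size Boolean circuits.
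\end{corollary}

\begin{proof}
Write the verifier for inputs of length $k$ as a 3-CNF, with a variable for
every gate. Let $I$ be the positions of the $k$ input bits. The system is
unambiguous, and Theorem \ref{construction} gives $P_{k}$ and $\tau$. Given a
circuit for any linkage representing $P_{k}$, run the Chain Algorithm from an
input $v$. Some set of the chain has value $\tau$ if and only if the string
encoded by $v$ belongs to $L$. This uses polynomially many copies of the
circuit and polynomially many further gates.
\end{proof}

The polynomials of Theorem \ref{construction} take very large values. The next
theorem shows that small values lead to a quasi-polynomial algorithm, and that
a polynomial one would still have strong consequences. Its first part adapts
the sensitivity argument of Nisan and Szegedy \cite{NS}.

\begin{theorem}
$(i)$ Let $F$ be an integer-valued quasi-concave polynomial of degree $d$ on
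$2^{E}$, with $\max F-\min F\leq R$ and $R\geq1$. Then its least maximizer has
at most $3d^{2}(1+\log R)$ elements. Hence, for fixed $d$ and $R=n^{O(1)}$, the
linkage $\pi_{F}$ can be evaluated in time $n^{O(\log n)}$.

$(ii)$ Suppose that quasi-concave cubic polynomials on $2^{E}$ with $|F|\leq n$
have a polynomial-time linkage algorithm. Then Unique SAT for 3-CNFs with $M$
variables and clauses in total can be solved in time $2^{O(\sqrt{M\log M})}$.
\end{theorem}

\begin{proof}
$(i)$ We use the following inequality of Ehlich--Zeller and Rivlin--Cheney (see
\cite{NS}). If a real polynomial $p$ satisfies $0\leq p(j)\leq\beta$ for
$j=0,\dots,k$, and $|p'|\geq\gamma>0$ somewhere in $[0,k]$, then
$(\deg p)^{2}\geq\gamma k/(\gamma+\beta)$.

Let $A$ be the least maximizer. Its gaps $g_{e}$ lie between $1$ and $R$, so $A$
splits into at most $1+\log R$ non-empty classes of the form
$\{e:2^{i}\leq g_{e}<2^{i+1}\}$. Take a class of size $k$, and let $p(j)$ be the
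mean of $G$ over its $j$-element subsets. A monomial of degree $h\leq k$ has
mean $\binom{j}{h}/\binom{k}{h}$, so $p$ is a polynomial of degree at most $d$.
We have $p(0)=0$ and $p(1)\geq2^{i}$, and (\ref{gaps}) gives
$0\leq p(j)\leq2^{i+1}$. The inequality above, with $\gamma=2^{i}$ and
$\beta=2^{i+1}$, yields $k\leq3d^{2}$.

The same bound applies to the restriction of $F$ to $[X,E-x]$. So in
(\ref{piF}) it suffices to try the sets $A$ with
$|A-X|\leq3d^{2}(1+\log R)$.

$(ii)$ Divide the $M$ positions of the constraint system into
$k=\lceil\sqrt{M/\log M}\,\rceil$ groups of size at most $\lceil M/k\rceil$.
Regard each group as one position over an alphabet of size
$q=8^{\lceil M/k\rceil}$, and forbid the unused symbols. The constraints still
involve at most two positions each. Theorem \ref{construction} gives a
polynomial whose ground set, values and construction time are all bounded by
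\[
k^{O(k)}q^{O(1)}=2^{O(\sqrt{M\log M})}.
\]
Add elements on which $P$ does not depend until $|P|\leq n$. This preserves
quasi-concavity, and Proposition \ref{chain} completes the proof.
\end{proof}

It remains to consider antimatroids other than the Boolean lattice. The cubic
examples can be placed in any antimatroid in which some set has many feasible
continuations. The quadratic algorithm does not extend to all antimatroids
unless $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}
$(i)$ Let $X$ be a feasible set of an antimatroid $(E,\mathcal{F})$, let
$V\subseteq\Gamma(X)$, and let $Q$ be a quasi-concave cubic polynomial on
$2^{V}$. Then some cubic polynomial $P$ is quasi-concave on $\mathcal{F}$,
satisfies $P(X\cup Y)=Q(Y)$ for $Y\subseteq V$, and is less than $\min Q$ on all
other feasible sets. It can be constructed in polynomial time using a
feasibility test.

$(ii)$ Suppose that quasi-concave linear functions with coefficients $\pm1$, on
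antimatroids given by a feasibility circuit, have a polynomial-time linkage
algorithm. Then Unique SAT can be solved in polynomial time.
\end{theorem}

\begin{proof}
$(i)$ By repeated deletion, order $X=\{x_{1},\dots,x_{k}\}$ so that all initial
segments are feasible. Impose successively the conditions $x_{j}\in Y$ for
$j=1,\dots,k$, with penalties $1-y_{x_{j}}$. The resulting families are
$\wedge$-closed, because a feasible subset of two feasible sets lies in their
meet. Next impose $e\notin Y$ for each $e\notin X\cup V$, with penalty $y_{e}$.
Since $\mathcal{F}$ is union-closed, the last family is the whole interval
$[X,X\cup V]$, on which $\wedge$ is intersection. Extend $Q$ along this chain.
Each bound may be taken to be the previous bound plus the sum of the absolute
values of the current coefficients.

$(ii)$ Let $\varphi$ be a circuit on a set $V$ of $k$ variables with at most one
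satisfying assignment. Identify assignments with subsets of $V$. The function
$r(Y)=|Y|+\varphi(Y)$ is non-decreasing. On
$E=V\cup\{t_{1},\dots,t_{k+1}\}$, declare feasible the sets
\[
\langle Y,i\rangle=Y\cup\{t_{1},\dots,t_{i}\},\qquad
Y\subseteq V,\quad0\leq i\leq r(Y).
\]
This family is union-closed. From $\langle Y,i\rangle$ one may delete $t_{i}$ if
$i>0$, and any element if $i=0$. So it is an antimatroid, and
\[
\langle Y,i\rangle\wedge\langle Y',i'\rangle
=\langle Y\cap Y',\min\{i,i',r(Y\cap Y')\}\rangle.
\]

Put $F(\langle Y,i\rangle)=i-|Y|$. If the minimum above equals $i$ or $i'$, the
value at the meet is at least the value at the corresponding set. Otherwise
$Y\neq Y'$, so $\varphi$ vanishes on one of them, and one of the two values is at
most $0$. The value at the meet is then $\varphi(Y\cap Y')\geq0$. Thus $F$ is
quasi-concave. Its maximum is $1$ if $\varphi$ is satisfiable and $0$ otherwise,
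and Proposition \ref{chain} applies.
\end{proof}

\section{Conclusions}

On the Boolean lattice, the duality between quasi-concave functions and
monotone linkage functions can be made effective for quadratic polynomials.
Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be made effective for cubic
polynomials, whichever member of the semilattice of linkages is chosen. The
exact assumption needed is that Unique SAT has no polynomial-time algorithm.
Degree three is also, unconditionally, the least degree in which quasi-concave
polynomials express all quasi-concave functions on this lattice.

Two questions remain open here. One is whether the quadratic algorithm extends
to poset antimatroids, which lie between Boolean lattices and general
antimatroids. The other is which functions are expressed by quasi-concave
quadratic polynomials.

\begin{thebibliography}{99}

\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson,
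\textit{Randomness conductors and constant-degree lossless expanders},
Proc. 34th STOC (2002) 659--668.

\bibitem{Epp} D. Eppstein, \textit{Decremental greedy polygons and polyhedra
without sharp angles}, arXiv:2507.04538 (2025).

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, \textit{Expander graphs and
their applications}, Bull. Amer. Math. Soc. 43 (2006) 439--561.

\bibitem{KL03} Y. Kempner and V. E. Levit, \textit{Correspondence between two
antimatroid algorithmic characterizations}, Electron. J. Combin. 10 (2003) R44.

\bibitem{KL10} Y. Kempner and V. E. Levit, \textit{Duality between
quasi-concave functions and monotone linkage functions}, Discrete Math. 310
(2010) 3211--3218; arXiv:0808.3244.

\bibitem{KMM} Y. Kempner, B. Mirkin and I. Muchnik, \textit{Monotone linkage
clustering and quasi-concave set functions}, Appl. Math. Lett. 10, No. 4 (1997)
19--24.

\bibitem{KM} Y. Kempner and I. Muchnik, \textit{Quasi-concave functions on
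meet-semilattices}, Discrete Appl. Math. 156 (2008) 492--499.

\bibitem{KLS} B. Korte, L. Lov\'{a}sz and R. Schrader, \textit{Greedoids},
Springer, 1991.

\bibitem{LK} V. E. Levit and Y. Kempner, \textit{Quasi-concave functions on
antimatroids}, arXiv:math/0408365 (2004).

\bibitem{Mal} A. Malishevski, \textit{Properties of ordinal set functions}, in
Qualitative Models in the Theory of Complex Systems, Nauka, Moscow, 1998,
169--173 (in Russian).

\bibitem{Mullat} J. Mullat, \textit{Extremal subsystems of monotone systems I,
II}, Automation and Remote Control 37 (1976) 758--766, 1286--1294.

\bibitem{NS} N. Nisan and M. Szegedy, \textit{On the degree of Boolean
functions as real polynomials}, Comput. Complexity 4 (1994) 301--313.

\bibitem{Ros} I. G. Rosenberg, \textit{Reduction of bivalent maximization to
the quadratic case}, Cahiers Centre \'{E}tudes Rech. Op\'{e}r. 17 (1975) 71--74.

\bibitem{SS} M. Sipser and D. A. Spielman, \textit{Expander codes}, IEEE Trans.
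Inform. Theory 42 (1996) 1710--1722.

\bibitem{VV} L. G. Valiant and V. V. Vazirani, \textit{NP is as easy as
detecting unique solutions}, Theoret. Comput. Sci. 47 (1986) 85--93.

\bibitem{VKR} P. Vepakomma, Y. Kempner and R. Raskar, \textit{Parallel
quasi-concave set optimization: a new frontier that scales without needing
submodularity}, preprint (2021).

\bibitem{ZCJ} S. \v{Z}ivn\'{y}, D. A. Cohen and P. G. Jeavons, \textit{The
expressive power of binary submodular functions}, Discrete Appl. Math. 157
(2009) 3347--3358; arXiv:0811.1885.

\end{thebibliography}

\end{document}
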